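# GLOBAL CONVERGENCE OF THE NEWTON-SECANT METHOD FOR CONVEX INCLUSIONS IN A CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Newton-secant method of Piétrus and Jean-Alexis for a solvable inclusion $f(x)+g(x)\in K$ on a Hilbert space, where $f$ is convex with respect to the closed convex cone $K$ and the derivatives are bounded on bounded sets. Suppose that the scalarizations of $g$ are affine, or smooth and strongly convex with condition number at most $\kappa$, and that mean value divided differences are used. If the steps are multiplied by a fixed positive factor $\theta\le 4\sqrt\kappa/(1+\sqrt\kappa)^2$, the method converges weakly from arbitrarily far away, provided that the two starting points are close relative to their distance from the solution set. This bound on $\theta$ is exact. For $f$ affine and $g(x)=\|x\|^2e$ with $-e\in K$, which covers intersections of balls, full steps from such starting points give an error of at most $2p^{10-k}$ times the initial distance, where $p=\frac{1+\sqrt5}{2}$. No constraint qualification is needed, and the rate $1/p$ is optimal. For a single ball, the residuals follow the Fibonacci trace map.

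*2020 Mathematics Subject Classification:* 65K10, 65H10, 90C25, 49J53.

*Key words:* Cone inclusion, divided differences, global convergence, Fejér monotone sequence, damping, Fibonacci trace map.

## 1. Introduction

Systems of equations and inequalities can be written in the form

$$f(x)+g(x)\in K, \tag{1}$$

where $f,g:X\to Y$ and $K$ is a nonempty closed convex cone in $Y$.

For $g=0$, Robinson [17] defined $x_{k+1}$ as a solution of

$$\text{minimize}\,\{\|x-x_k\| \mid f(x_k)+f'(x_k)(x-x_k)\in K\} \tag{2}$$

and proved a theorem of Kantorovich type. Refinements can be found in [7, 8].

Piétrus and Jean-Alexis [13], building on [4, 9], handled the term $g$ through a divided difference:

$$\text{minimize}\,\{\|x-x_k\| \mid f(x_k)+g(x_k)+(f'(x_k)+[x_{k-1},x_k;g])(x-x_k)\in K\}. \tag{3}$$

They obtained convergence of order $p=\frac{1+\sqrt5}{2}$ when a certain convex process is surjective and the first steps are small. Recent work on related inclusions, such as [5], is also of a local nature.

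On convex problems, scheme (2) does not need a good starting point. Tangent planes lie below the graph, so every solution is feasible for (2) and no step moves away from a solution. This idea underlies the methods of Polyak [15] and Robinson [18]. A plane through a chord does not lie below the graph, and the constraint in (3) can exclude every solution. We therefore ask: *does global convergence on convex problems survive when the derivative is replaced by a divided difference?*

The global results that we know for secant methods rely on dimension one [1], on an order structure with inverse positivity [16, 19], or on a line search [14]. Burke and Han [3] globalize (2) by means of a merit function and derivatives. To our knowledge, the question has not been considered for (3).

Our answer uses the minimal norm step. In a Hilbert space, every feasible point of (3) sees the segment $[x_k,x_{k+1}]$ under an angle of at most $\pi/2$, and under a smaller angle if the step is shortened. The next secant model underestimates $g$ at every point where this angle is small enough. Thus each projection keeps the solutions feasible for the following subproblem. For solvable problems with $f$ convex, and under the boundedness assumption of Section 3, we obtain the following results.

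- If the divided difference has condition number at most $\kappa$ (Definition 2.2), then damping by a factor $\theta\le4\sqrt\kappa/(1+\sqrt\kappa)^2$ gives weak convergence from every pair satisfying (10), in particular from every pair $x_0=x_1$. For each larger $\theta\le 1$, the method breaks down on a problem in the plane (Theorem 4.1).
- Under a Slater condition and Lipschitz assumptions, a switch to full steps recovers the order $p$. The switch uses the radius of a ball of solutions (Corollary 4.2).
- In dimension at least two, among differentiable strictly convex functions with symmetric divided differences, only $c\|x\|^2$ plus an affine function allows full steps in every problem (Corollary 4.1).
- For such spherical terms and affine $f$, the undamped method, started from a pair satisfying (10), has a global error bound that is independent of the dimension and of the cone (Theorem 4.2). Its rate $1/p$ is that of the scalar secant method at a double root [6].

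Our two theorems concern smooth $g$. They do not cover kinks such as the one in the numerical example of [13].

Section 2 contains the preliminary material and Section 3 describes the algorithm. The convergence results are proved in Section 4. Section 5 gives two examples, one of which is exactly solvable. We write $\mathbb B_r(x)$ for the closed ball with center $x$ and radius $r$. The Fibonacci numbers are $u_0=u_1=1$, $u_{l+1}=u_l+u_{l-1}$, so that $p^{l-1}\le u_l\le p^l$.

## 2. Preliminaries

Throughout, $X$ is a real Hilbert space and $Y$ is a real Banach space.

### 2.1. Convexity with respect to a cone

We write $v\preceq v'$, or $v'\succeq v$, when $v-v'\in K$. Let
$$K^\circ=\{w\in Y^*\mid w(v)\le0\ \text{ for all } v\in K\}.$$
By separation, $v\preceq0$ if and only if $w(v)\le0$ for all $w\in K^\circ$. The functions $w\circ g$ with $w\in K^\circ$ are the *scalarizations* of $g$. A Fréchet differentiable map $f$ is called *convex* if
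$$f(y)+f'(y)(z-y)\preceq f(z)\qquad\text{for all } y,z\in X.$$
For $K=\mathbb R^m_-\times\{0\}$, this says that the inequality components are convex and the equality components are affine.

### 2.2. Divided differences

**Definition 2.1.** *A divided difference of $g$ is a family of operators $[x,y;g]\in\mathcal L(X,Y)$, $x,y\in X$, such that $[x,y;g](y-x)=g(y)-g(x)$, and $[x,x;g]=g'(x)$ wherever $g$ is Fréchet differentiable. Its remainder is*
$$E(x,y,z)=g(z)-g(y)-[x,y;g](z-y)=\big([y,z;g]-[x,y;g]\big)(z-y). \tag{4}$$

For $\kappa\ge1$ we put
$$\varepsilon=\frac{\kappa-1}{\kappa+1},\qquad \sigma=\sqrt{1-\varepsilon^2}=\frac{2\sqrt\kappa}{\kappa+1},\qquad \theta_\kappa=\frac{2\sigma}{1+\sigma}=\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}.$$
Let $D_w(x,y)\in X$ be the vector representing the functional $w\circ[x,y;g]$.

**Definition 2.2.** *The divided difference has condition number at most $\kappa$ if, for every $w\in K^\circ$, there is $c_w\ge0$ such that*
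$$\|D_w(y,z)-D_w(x,y)-c_w(z-x)\|\le\varepsilon c_w\|z-x\|\qquad\text{for all }x,y,z\in X.$$

This is a bound on second order divided differences, as in [13], but it is centered at a multiple of the identity.

**Lemma 2.1.** *Let $g$ be of class $C^1$. Suppose that for each $w\in K^\circ$ there are numbers $0\le\mu_w\le L_w\le\kappa\mu_w$ such that $\nabla(w\circ g)$ is $L_w$-Lipschitz and $w\circ g-\frac{\mu_w}2\|\cdot\|^2$ is convex. Then the mean value divided difference*
$$[x,y;g]=\int_0^1g'(x+t(y-x))\,dt \tag{5}$$
*has condition number at most $\kappa$.*

**Proof.** Fix $w$, omit the subscript, and put $\gamma=w\circ g$. Both $\psi=\gamma-\frac\mu2\|\cdot\|^2$ and $\frac{L-\mu}2\|\cdot\|^2-\psi$ are convex. The Baillon–Haddad theorem [2, Theorem 18.15] gives
$$\|\nabla\psi(v)-\nabla\psi(v')\|^2\le(L-\mu)\langle\nabla\psi(v)-\nabla\psi(v'),v-v'\rangle .$$
Equivalently, $\nabla\gamma-\frac{L+\mu}2I$ is $\frac{L-\mu}2$-Lipschitz. Now
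$$D(y,z)-D(x,y)=\int_0^1\big(\nabla\gamma(y+t(z-y))-\nabla\gamma(y+t(x-y))\big)\,dt,$$
and the two arguments differ by $t(z-x)$. So the integral lies within $\frac{L-\mu}4\|z-x\|$ of $\frac{L+\mu}4(z-x)$. Since $L-\mu\le\varepsilon(L+\mu)$, we can take $c=\frac{L+\mu}4$. $\square$

For $K=\mathbb R^m_-\times\{0\}$, it suffices to check the hypothesis on each inequality component, the equality components being affine. If the components of $g$ are separable functions on $\mathbb R^n$, then (5) is the coordinatewise difference quotient used in [13], with a partial derivative in place of the quotient when a coordinate does not change.

### 2.3. Angles and Fejér sequences

For quadratic $g$, the first step in the next proof is a form of Wielandt's inequality [10].

**Lemma 2.2.** *Let the divided difference have condition number at most $\kappa$. Then $E(x,y,z)\succeq0$ in each of the following cases:*

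*(a) $\|x-y\|\le\sigma\max\{\|x-z\|,\|y-z\|\}$;*

*(b) $y=x+\theta(q-x)$, where $0<\theta\le\theta_\kappa$ and $\langle z-q,q-x\rangle\ge0$.*

**Proof.** By (4), for $w\in K^\circ$,
$$w(E(x,y,z))\ge c_w\big(\langle x-z,y-z\rangle-\varepsilon\|x-z\|\,\|y-z\|\big).$$
We show that the bracket is nonnegative. After a translation we may take $z=0$.

In case (a), suppose by symmetry that $\|x-y\|\le\sigma\|x\|$. Then
$$2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2\ge\varepsilon^2\|x\|^2+\|y\|^2\ge2\varepsilon\|x\|\,\|y\|.$$

In case (b), we use an identity that holds for every $\theta$ when $y=x+\theta(q-x)$:
$$\theta^2\langle -q,q-x\rangle=(2-\theta)\langle x,y\rangle-(1-\theta)\|x\|^2-\|y\|^2. \tag{6}$$
It gives $\langle x,y\rangle\ge\frac{2\sqrt{1-\theta}}{2-\theta}\|x\|\,\|y\|$. Finally, for $0<\theta\le1$,
$$\frac{2\sqrt{1-\theta}}{2-\theta}\ge\varepsilon\iff\frac\theta{2-\theta}\le\sigma\iff\theta\le\theta_\kappa. \tag{7}$$
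This proves the lemma. $\square$

We also use Opial's lemma [2, Theorem 5.5]. If $S\ne\emptyset$, if $(\|x_k-z\|)$ is nonincreasing for every $z\in S$, and if all weak sequential cluster points of $(x_k)$ lie in $S$, then $(x_k)$ converges weakly to a point of $S$.

## 3. Description of the algorithm

Put $F=f+g$ and $S=\{x\mid F(x)\in K\}$. From now on we assume that

- $S\ne\emptyset$;
- $f$ is Fréchet differentiable and convex;
- $f'$ and $[\cdot,\cdot\,;g]$ are bounded on bounded sets.

Given $x_{k-1}$ and $x_k$, define
$$M_k(z)=F(x_k)+\big(f'(x_k)+[x_{k-1},x_k;g]\big)(z-x_k),\qquad C_k=\{z\mid M_k(z)\in K\}.$$
The set $C_k$ is closed and convex.

**Algorithm.** Choose $x_0,x_1\in X$ and $\theta\in(0,1]$. For $k=1,2,\dots$:

1. If $C_k=\emptyset$, stop: the method breaks down.
2. Let $q_k$ be the projection of $x_k$ on $C_k$.
3. Set $x_{k+1}=x_k+\theta(q_k-x_k)$.

**Remark 1.** For $\theta=1$ this is the method of [13].

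**Remark 2.** If $x_k\in S$ for some $k\ge1$, then $q_k=x_k$ and the sequence is constant from that index on.

**Remark 3.** The convexity of $f$ gives
$$M_k(z)\preceq F(z)-E(x_{k-1},x_k,z). \tag{8}$$
Moreover, every $z\in C_k$ satisfies $\langle z-q_k,q_k-x_k\rangle\ge0$, and hence
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\theta(2-\theta)\|q_k-x_k\|^2. \tag{9}$$

## 4. Convergence analysis of the algorithm

### 4.1. The damping threshold

We begin with a criterion that applies to any divided difference. Consider the condition

$$E\big(x,\,x+\theta(q-x),\,z\big)\succeq0\quad\text{whenever}\quad\langle z-q,q-x\rangle\ge0. \tag{$H_\theta$}$$

For a real-valued function we understand it with the cone $\mathbb R_-$.

**Proposition 4.1.** *Let $0<\theta\le1$.*

*(i) Suppose that $(H_\theta)$ holds and that $S\subset C_1$. This inclusion is automatic if $x_0=x_1$. Then $S\subset C_k$ for all $k\ge1$, and $(x_k)$ converges weakly to a point of $S$.*

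*(ii) Let $\gamma:X\to\mathbb R$ be differentiable and strictly convex, with a divided difference that violates $(H_\theta)$. Then there is a problem (1), with $f$ continuous and affine, $g=(\gamma,0,0)$ and $K=\mathbb R^2_-\times\{0\}$, such that $C_2=\emptyset$ for some starting pair $x_0=x_1$. This problem has a solution at which both inequalities are strict.*

**Proof.** (i) Taking $q=x$ in $(H_\theta)$ gives $E(x,x,z)\succeq0$ for all $x,z$. By (8), $S\subset C_1$ when $x_0=x_1$.

Suppose that $S\subset C_k$ and let $z\in S$. Then $q_k$ exists and $\langle z-q_k,q_k-x_k\rangle\ge0$. By $(H_\theta)$ we have $E(x_k,x_{k+1},z)\succeq0$, and (8) gives $z\in C_{k+1}$. Thus the method never breaks down, and (9) holds for all $z\in S$ and $k\ge1$.

It follows that $(x_k)$ is bounded and $q_k-x_k\to0$. Therefore $F(x_k)-M_k(q_k)\to0$, and $\limsup w(F(x_k))\le0$ for each $w\in K^\circ$. Let a subsequence converge weakly to $\hat x$. Since $f$ is convex and $E(\hat x,\hat x,x_k)\succeq0$,
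$$w(F(x_k))\ge w(F(\hat x))+w\big((f'(\hat x)+[\hat x,\hat x;g])(x_k-\hat x)\big).$$
Passing to the limit along the subsequence gives $w(F(\hat x))\le0$. Hence $\hat x\in S$, and Opial's lemma applies.

(ii) Choose $x,q,z$ and $y=x+\theta(q-x)$ with $\langle z-q,q-x\rangle\ge0$ and $\eta:=-E(x,y,z)>0$. Put
$$m_1(v)=\gamma(x)+\gamma'(x)(v-x),\qquad m_2(v)=\gamma(y)+[x,y;\gamma](v-y).$$
Then $m_1\le\gamma$ and $m_2(z)=\gamma(z)+\eta$. In particular $m_1\ne m_2$, so $q\ne x$.

The function $m_2$ interpolates $\gamma$ at $x$ and $y$, and $q$ lies on the line through these points but not strictly between them. By convexity $m_2(q)\le\gamma(q)$, so $q\ne z$. By strict convexity,
$$\delta:=m_2(q)-m_1(q)=\frac{\gamma(y)-m_1(y)}\theta>0.$$

Fix $0<\eta'<\min\{\eta,\delta\}$, and take a continuous affine function $\ell$ with
$$\ell(z)=\eta'-m_2(z),\qquad \ell(q)=-m_1(q).$$
Let $\Pi$ be the orthogonal projection on $Z=(q-z)^\perp$, let $Y=\mathbb R^2\times Z$, and set
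$$f(v)=\big(\ell(v),\ -\langle v-z,q-z\rangle,\ \Pi(v-z)\big).$$
The last two constraints describe the half-line that starts at $z$ and passes through $q$. Since $\ell(z)+\gamma(z)=\eta'-\eta<0$, the points of this half-line that are close to $z$ and different from $z$ satisfy both inequalities strictly.

Start from $x_0=x_1=x$. The affine function $\ell+m_1$ is negative at $z$ and zero at $q$, so $C_1$ is the segment $[z,q]$. Since $\langle z-q,q-x\rangle\ge0$, we get $q_1=q$ and $x_2=y$. The affine function $\ell+m_2$ equals $\eta'>0$ at $z$ and $\delta>\eta'$ at $q$. It is therefore positive on the whole half-line, and $C_2=\emptyset$. $\square$

Our first main result follows.

**Theorem 4.1.** *Let $\kappa\ge1$.*

*(a) Under the assumptions of Section 3, let the divided difference have condition number at most $\kappa$. Suppose that $0<\theta\le\theta_\kappa=\dfrac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}$ and*
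$$\|x_1-x_0\|\le\frac{2\sqrt\kappa}{\kappa+1}\operatorname{dist}(x_1,S). \tag{10}$$
*Then $S\subset C_k$ for all $k\ge1$, and $(x_k)$ converges weakly to a solution of (1).*

*(b) For each $\theta\in(\theta_\kappa,1]$ there is a solvable problem with $X=\mathbb R^2$, $K=\mathbb R^2_-\times\{0\}$, $f$ affine and $g(\xi)=(\xi_1^2+\kappa\xi_2^2,0,0)$ on which the method, with the divided difference (5), breaks down from some pair $x_0=x_1$.*

**Proof.** (a) Lemma 2.2(b) gives $(H_\theta)$. Lemma 2.2(a), together with (8) and (10), gives $S\subset C_1$. Now apply Proposition 4.1(i).

(b) By (7) we can choose $\chi$ with $\frac{2\sqrt{1-\theta}}{2-\theta}<\chi<\varepsilon$. Put $\lambda=(2-\theta)\chi/2$ and
$$z=0,\qquad x=\big(\sqrt{1+\chi},\sqrt{1-\chi}\big),\qquad y=\lambda\big(\sqrt{1+\chi},-\sqrt{1-\chi}\big),\qquad q=x+\frac{y-x}\theta.$$
The right-hand side of (6) equals $2(\lambda^2-(1-\theta))>0$, so $\langle z-q,q-x\rangle>0$.

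For $\gamma(\xi)=\langle H\xi,\xi\rangle$ with $H=\operatorname{diag}(1,\kappa)$, the remainder is $\langle H(z-x),z-y\rangle$. At our three points it equals
$$\lambda\big((1+\chi)-\kappa(1-\chi)\big)=\lambda(\kappa+1)(\chi-\varepsilon)<0.$$
So $(H_\theta)$ fails, and Proposition 4.1(ii) applies. $\square$

By Lemma 2.1, the example in (b) satisfies every hypothesis of (a) except the bound on $\theta$.

**Remark 4.** Proposition 4.1 also covers the coordinatewise divided difference of a nonseparable $g$ on $\mathbb R^n$, with a cruder constant. Under the hypothesis of Lemma 2.1, that divided difference satisfies $\|D_w(x,y)-\nabla(w\circ g)(y)\|\le\sqrt nL_w\|x-y\|$. Hence
$$w(E(x,y,z))\ge\tfrac{\mu_w}2\|z-y\|^2-\sqrt nL_w\|x-y\|\,\|z-y\|.$$
In the situation of $(H_\theta)$ we have $\|z-y\|\ge\|q-y\|=\frac{1-\theta}\theta\|x-y\|$. So $(H_\theta)$ holds for $\theta\le1/(1+2\kappa\sqrt n)$.

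We have $\theta_\kappa=1$ only for $\kappa=1$. The next result shows that this restriction applies to each function individually, and not only to the worst one in a class.

**Corollary 4.1.** *Let $\dim X\ge2$, and let $\gamma:X\to\mathbb R$ be differentiable and strictly convex, with $[x,y;\gamma]=[y,x;\gamma]$. Unless $\gamma$ is the sum of $c\|\cdot\|^2$, $c>0$, and an affine function, the undamped method breaks down on some problem of the kind described in Proposition 4.1(ii).*

**Proof.** If there is no such problem, then $(H_1)$ holds. Let $x\ne y$. The function $E(x,y,\cdot)$ vanishes at $y$ and is nonnegative on the hyperplane through $y$ orthogonal to $y-x$. Its gradient $\nabla\gamma(y)-[x,y;\gamma]$ at $y$ is therefore parallel to $y-x$. Exchanging $x$ and $y$ and subtracting, we get
$$\nabla\gamma(y)-\nabla\gamma(x)=\beta(x,y)(y-x)$$
for a scalar $\beta(x,y)=\beta(y,x)$.

Summing this relation around a nondegenerate triangle shows that $\beta$ takes the same value on its three sides. Two collinear segments with a common endpoint can both be compared with a segment from that endpoint to a point off their line. So $\beta$ is constant, and it is positive by strict convexity. Integrating gives the stated form of $\gamma$. $\square$

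With a Slater point, the damping is needed only for finitely many steps.

**Corollary 4.2.** *Let the divided difference have condition number at most $\kappa$, and let (10) hold. Suppose also that*

*(a) $F(\bar x)\in\operatorname{int}K$ and $\mathbb B_r(\bar x)\subset S$ for some $\bar x$ and some $r>0$;*

*(b) $f'$ is $L$-Lipschitz and $\|[y,z;g]-[x,y;g]\|\le L\|z-x\|$ for all $x,y,z$.*

*At step $k$, use $\theta=1$ if $\|q_k-x_k\|\le\sigma r$, and $\theta=\theta_\kappa$ otherwise. Then the method never breaks down and converges strongly to a solution, with R-order at least $p$.*

**Proof.** By Remark 2, we may assume that no iterate $x_k$ with $k\ge1$ lies in $S$. Then $\|x_k-\bar x\|>r$.

We claim that $E(x_{k-1},x_k,\bar x)\succeq0$ for all $k\ge1$. By (8), this implies $M_k(\bar x)\preceq F(\bar x)$ and $\bar x\in C_k$. For $k=1$ the claim follows from Lemma 2.2(a). It passes from $k$ to $k+1$ by Lemma 2.2(a) for a full step and by Lemma 2.2(b) for a damped one.

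Now (9) gives $\|x_k-\bar x\|\le\|x_1-\bar x\|$ and $d_k:=\|q_k-x_k\|\to0$. So all steps are eventually full. For large $k$ we have $M_{k-1}(x_k)\in K$, and by (4) the nonzero vector $v_k=F(x_k)-M_{k-1}(x_k)$ satisfies
$$\|v_k\|\le2Ld_{k-1}(d_{k-1}+d_{k-2}).$$

Choose $\rho>0$ with $\mathbb B_\rho(F(\bar x))\subset K$. Then also $\mathbb B_\rho(M_k(\bar x))\subset K$, so
$$\rho M_k(x_k)+\|v_k\|M_k(\bar x)=\rho M_{k-1}(x_k)+\|v_k\|\Big(M_k(\bar x)+\rho\frac{v_k}{\|v_k\|}\Big)\in K.$$
Thus $(\rho x_k+\|v_k\|\bar x)/(\rho+\|v_k\|)$ belongs to $C_k$, and for some constant $B>0$,
$$d_k\le\frac{\|x_1-\bar x\|}\rho\|v_k\|\le Bd_{k-1}(d_{k-1}+d_{k-2}).$$

Since $d_k\to0$, eventually $d_k\le d_{k-1}/2$, and then $2Bd_k\le(2Bd_{k-1})(2Bd_{k-2})$. For a large $N$, induction gives $2Bd_{N+l}\le2^{-u_l}$ for all $l\ge0$. Hence $x_k\to x^*$ with $\|x_{N+l}-x^*\|\le B^{-1}2^{-u_l}$. Finally, $F$ is continuous and $v_k\to0$, so $x^*\in S$. $\square$

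The switching rule uses the radius $r$ but not the point $\bar x$.

### 4.2. A universal rate for spherical constraints

In this subsection, $\theta=1$, the map $f$ is continuous and affine, and
$$g(x)=\|x\|^2e,\qquad -e\in K,\qquad [x,y;g]h=\langle x+y,h\rangle e,\qquad \|x_1-x_0\|\le R:=\operatorname{dist}(x_1,S). \tag{11}$$
This covers any finite system of ball constraints together with linear equations and inequalities. Each subproblem is then a quadratic program.

Here $\kappa=1$, so Theorem 4.1(a) applies. We also have the exact formula
$$F(v)=M_k(v)+\langle v-x_{k-1},v-x_k\rangle e. \tag{12}$$

For $z\in S$, put
$$d_k=\|x_{k+1}-x_k\|,\qquad n_k=\|x_k-z\|,\qquad b_k=\langle x_k-x_{k+1},x_{k+1}-z\rangle,$$
$$P_k=\langle x_{k-1}-z,x_k-z\rangle,\qquad G_k=\langle x_k-x_{k-1},x_k-x_{k-2}\rangle.$$
For $k\ge1$ we have $b_k\ge0$, because $z\in C_k$, and $n_k^2=n_{k+1}^2+2b_k+d_k^2$. Therefore
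$$n_{k+1}\le n_k,\qquad d_k\le n_k,\qquad b_k\le d_kn_k,\qquad n_{k+1}^2\le P_{k+1}=n_{k+1}^2+b_k\le n_kn_{k+1}. \tag{13}$$

**Proposition 4.2.** *Suppose that $F(z)+r^2e\in K$ with $r\ge0$, so that $z\in S$. Let $k\ge2$ and $x_k\notin S$. Then $G_i>0$ for $2\le i\le k$, and*
$$(P_k+r^2)\,d_k^2\le G_kb_k. \tag{14}$$
*If $k\ge3$, then also*
$$(P_k+r^2)\,G_{k+1}\le G_{k-1}b_k. \tag{15}$$

**Proof.** Let $2\le i\le k$. Since $x_i\in C_{i-1}$, formula (12) gives $F(x_i)\preceq G_ie$. By Remark 2 we have $x_i\notin S$, so $G_i>0$.

Now let $i\in\{k-1,k\}$ with $i\ge2$. By (12),
$$M_k(x_i)=F(x_i)\preceq G_ie,\qquad M_k(z)\preceq-(P_k+r^2)e.$$
Hence the convex combination
$$v=\frac{(P_k+r^2)x_i+G_iz}{P_k+r^2+G_i}$$
belongs to $C_k$. The projection inequality $\langle x_k-x_{k+1},v-x_{k+1}\rangle\le0$ reads
$$(P_k+r^2)\langle x_k-x_{k+1},x_i-x_{k+1}\rangle\le G_ib_k.$$
This is (14) for $i=k$ and (15) for $i=k-1$. $\square$

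**Theorem 4.2.** *Let $S\neq\emptyset$, let $f$ be continuous and affine, let $\theta=1$, and assume (11).*

*(a) The sequence converges strongly to some $x^*\in S$, and*
$$\|x_k-x^*\|\le2p^{10-k}R\qquad(k\ge1).$$

*(b) Suppose that $F(\bar x)+r^2e\in K$ for some $\bar x$ and some $r>0$. If $N\ge3$ and $2p^{10-N}R\le r$, then*
$$\|x_{N+l}-x^*\|\le3r\cdot4^{-u_l}\qquad(l\ge1).$$

*(c) No bound $\|x_k-x^*\|\le B\rho^kR$ with $\rho<1/p$ holds for all problems covered by (a).*

**Proof.** (a) We apply Proposition 4.2 with $r=0$, taking for $z$ the projection of $x_1$ on the closed convex set $S$. Thus $n_1=R$. Since $\sum_{i\ge0}p^{-i}=p^2$, and the weak limit lies in $S$ by Theorem 4.1, it suffices to prove
$$d_k\le2p^{8-k}R\qquad(k\ge1). \tag{16}$$

Fix $k$. We may assume that $x_k\notin S$, so that $n_i>0$ for $1\le i\le k$. Put $\nu_i=n_{i+1}/n_i$. If $k\le5$, or if $\nu_i<1/p$ for all $3\le i\le k-3$, then $d_k\le n_k\le p^{5-k}R$ and (16) holds. Otherwise, let $j$ be the smallest index in $[3,k-3]$ with $\nu_j\ge1/p$. Then
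$$n_{j-2}\le p^{5-j}R. \tag{17}$$

From (13) and (14) we get $d_i\le G_in_i/P_i$. Since $P_i\ge n_i^2$, this gives
$$d_i\le\frac{G_i}{n_i},\qquad d_i^2\le\frac{G_i^2}{P_i}\qquad(2\le i\le k). \tag{18}$$
The Cauchy–Schwarz inequality gives
$$G_i\le2d_{i-1}n_{i-2}\le2n_{i-1}n_{i-2}\qquad(i\ge3). \tag{19}$$

As in the scalar analysis of [1], we follow a product of quantities that cannot all decrease slowly. Let $a=1/p$, so that $1+a=p$, $1-a=p^{-2}$ and $1+2a=\sqrt5$. For $3\le i\le k$, define
$$W_i=\frac{G_iG_{i-1}}{P_i},\qquad \Phi_i=W_i^a\,n_i.$$

*Step 1: decay of $\Phi_i$.* For $3\le i<k$, inequalities (15) and (13) give
$$\frac{W_{i+1}}{W_i}\le\frac{b_i}{P_{i+1}}=1-\frac{n_{i+1}^2}{P_{i+1}}\le1-\nu_i.$$
The maximum of $\nu(1-\nu)^a$ on $[0,1]$ is attained at $\nu=1/p$ and equals $p^{-\sqrt5}$. Hence
$$W_{i+1}\le W_i,\qquad\Phi_{i+1}\le p^{-\sqrt5}\,\Phi_i. \tag{20}$$

*Step 2: a bound for $\Phi_{j+1}$.* By (13) and (19), $W_{j+1}\le4n_jn_{j-1}^2n_{j-2}/n_{j+1}^2$. Since $1-2a<0$ and $n_{j+1}\ge n_j/p$,
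$$\Phi_{j+1}\le4^ap^{2a-1}\,n_j^{1-a}\,n_{j-1}^{2a}\,n_{j-2}^a\le4^ap^{2a-1}\,n_{j-2}^{\sqrt5}. \tag{21}$$

*Step 3: a bound for $d_k$.* By (18), (19) and (20),
$$d_k^2\le\frac{G_k}{P_k}\,2d_{k-1}n_{k-2}\le\frac{2W_k}{\nu_{k-2}}\le\frac{2W_{k-2}}{\nu_{k-2}}.$$
We also have $d_k\le n_{k-1}=\nu_{k-2}n_{k-2}$. Therefore
$$d_k^{\sqrt5}=(d_k^2)^a\,d_k\le2^a\nu_{k-2}^{1-a}\,\Phi_{k-2}\le2^a\Phi_{k-2}.$$

Applying (20) from index $j+1$ to index $k-2$, and then (21) and (17), we obtain
$$d_k^{\sqrt5}\le8^ap^{2a-1}\big(p^{-(k-3-j)}\,p^{5-j}R\big)^{\sqrt5}=8^ap^{2a-1}\big(p^{8-k}R\big)^{\sqrt5}.$$
Since $8^ap^{2a-1}\le2^{5a-1}\le2^{\sqrt5}$, this proves (16).

(b) We now apply Proposition 4.2 with $z=\bar x$. By (13), $P_k+r^2\ge n_k^2+r^2\ge2rn_k$ and $b_k\le d_kn_k$. So for $k\ge3$ and $x_k\notin S$,
$$d_k\le\frac{G_k}{2r},\qquad G_{k+1}\le\frac{G_{k-1}d_k}{2r}\le\frac{G_{k-1}G_k}{4r^2}.$$
By (16), $G_k\le d_{k-1}(d_{k-1}+d_{k-2})\le(2p^{10-k}R)^2$ for $k\ge3$. Hence $G_N$ and $G_{N+1}$ are at most $r^2$.

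By induction, $G_{N+l}\le4r^2\cdot4^{-u_l}$ as long as $x_{N+l}\notin S$. Together with Remark 2, this gives $d_{N+l}\le2r\cdot4^{-u_l}$ for all $l\ge0$. The integers $u_1,u_2,\dots$ are strictly increasing, so summation gives the bound $\frac83r\cdot4^{-u_l}$ for $l\ge1$.

(c) Take $X=Y=\mathbb R$, $K=\mathbb R_-$, $f=0$, $e=1$ and $x_0=x_1=R>0$. Then $1/x_{k+1}=1/x_k+1/x_{k-1}$. So $x^*=0$ and $x_k=R/u_k\ge p^{-k}R$. $\square$

In the situation of (b), with $R\ge r$, an accuracy $\delta\le r/3$ is therefore reached within
$$\log_p(R/r)+\log_p\log(r/\delta)+O(1)$$
steps. The constant in $O(1)$ is absolute.

## 5. Examples

**Example 1.** Consider the system
$$\xi_1^2+3\xi_2^2+33\xi_1-1\le0,\qquad-\xi_1\le0,\qquad\xi_1+\xi_2=0,$$
with $g(\xi)=(\xi_1^2+3\xi_2^2,0,0)$, the divided difference (5), and $x_0=x_1=(4,2)$. The points $(t,-t)$ with $0\le t\le0.03$ are solutions.

On the line $\xi=(t,-t)$, the first subproblem has the constraints $29t-29\le0$ and $t\ge0$. The undamped method gives $x_2=(1,-1)$. The next constraints are $35t+1\le0$ and $t\ge0$, so it breaks down. By Theorem 4.1, every positive $\theta\le\theta_3=4\sqrt3-6\approx0.928$ gives convergence.

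**Example 2.** For a single ball, condition (10) can be replaced by linear independence, and the iteration has a conserved quantity.

**Proposition 5.1.** *Apply the undamped method to $\|x\|^2-1\le0$, with $f=-1$, $g=\|\cdot\|^2$ and the divided difference (5). Let $x_0,x_1$ be linearly independent vectors of norm greater than $1$. Then the method never breaks down, and the numbers $\tau_k=\dfrac{\|x_k\|^2+1}{\|x_k\|^2-1}$ satisfy*
$$\tau_{k+2}=2\tau_{k+1}\tau_k-\tau_{k-1}\qquad(k\ge1). \tag{22}$$
*The sequence converges to a point $x^*$ of the unit sphere. For large $k$, the number $-\log\|x_k-x^*\|$ lies between two positive multiples of $p^k$.*

**Proof.** Put $h_k=\|x_k\|^2-1$. Suppose that $x_{k-1},x_k$ are independent and $h_{k-1},h_k>0$. Then
$$x_{k+1}=x_k-\lambda_k(x_k+x_{k-1}),\qquad\lambda_k=\frac{h_k}{\|x_k+x_{k-1}\|^2}>0.$$
The identity $2\langle x_k,x_k+x_{k-1}\rangle=\|x_k+x_{k-1}\|^2+h_k-h_{k-1}$ gives $h_{k+1}=\lambda_kh_{k-1}>0$. If $A_k$ is the area of the parallelogram spanned by $x_{k-1}$ and $x_k$, then $A_{k+1}=\lambda_kA_k>0$. So the iteration continues, and
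$$\frac{A_k}{h_{k-1}h_k}\quad\text{is a positive constant.} \tag{23}$$

Next, $\|x_{k+1}-x_k\|^2=\lambda_kh_k=h_kh_{k+1}/h_{k-1}$. The parallelogram law yields
$$\frac1{h_{k+2}}=\frac{\|x_{k+1}+x_k\|^2}{h_kh_{k+1}}=\frac2{h_k}+\frac2{h_{k+1}}+\frac4{h_kh_{k+1}}-\frac1{h_{k-1}}.$$
Since $\tau_k=1+2/h_k$, this is (22).

Suppose that $\tau_k\tau_{k+1}<\tau_{k-1}$ for every $k\ge1$. As all $\tau_k>1$, the sequence decreases to a limit $\tau\ge1$ with $\tau^2\le\tau$. Then $\tau=1$ and $\|x_k\|\to\infty$. This contradicts (23), because $A_k\le\|x_{k-1}\|\,\|x_k\|$.

Hence $\tau_{k-1}\le\tau_k\tau_{k+1}$ for some $k$. By (22),
$$\tau_k\tau_{k+1}\le\tau_{k+2}\le2\tau_k\tau_{k+1}.$$
In particular $\tau_k\le\tau_{k+1}\tau_{k+2}$, so these inequalities persist for all later indices. Comparison with the Fibonacci recurrence places $\log\tau_k$ between two positive multiples of $p^k$. The same then holds for $-\log h_k$ when $k$ is large.

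For large $k$, the sequence $(h_k)$ decreases, so $\|x_{k+1}-x_k\|^2\le h_{k+1}$. This gives convergence to a point of the sphere and the upper bound on the error. The lower bound follows from $\|x_k-x^*\|\ge\|x_k\|-1\ge h_k/3$, valid for large $k$. $\square$

Recurrence (22) is the Fibonacci trace map from the theory of quasiperiodic Schrödinger operators [11], and the growth argument above is modeled on Sütő's escape criterion [20]. In dimension one, the link between secant iterates for a quadratic and Fibonacci numbers is classical [12]. Table 1 gives exact values in the plane.

**Table 1.** Example 2 starting from $x_0=(1,1)$, $x_1=(1,-1)$

| step $k$ | $\tau_k$ | residual $h_k$ |
|---|---|---|
| 0 | 3 | 1 |
| 1 | 3 | 1 |
| 2 | 9 | 1/4 |
| 3 | 51 | 1/25 |
| 4 | 915 | 1/457 |
| 5 | 93321 | 1/46660 |
| 6 | 170777379 | 1/85388689 |

## REFERENCES

[1] A. Y. Aravkin, J. V. Burke, D. Drusvyatskiy, M. P. Friedlander, S. Roy. Level-set methods for convex optimization. *Math. Program.* **174** (2019), 359–390.

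[2] H. H. Bauschke, P. L. Combettes. Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed. Cham, Springer, 2017.

[3] J. Burke, S.-P. Han. A Gauss-Newton approach to solving generalized inequalities. *Math. Oper. Res.* **11** (1986), 632–643.

[4] E. Cătinaş. On some iterative methods for solving nonlinear equations. *Rev. Anal. Numér. Théor. Approx.* **23** (1994), 47–53.

[5] P. C. da Silva Junior, O. P. Ferreira, G. N. Silva. Broyden quasi-Newton secant-type method for solving constrained mixed generalized equations. arXiv:2503.06206.

[6] P. Díez. A note on the convergence of the secant method for simple and multiple roots. *Appl. Math. Lett.* **16** (2003), 1211–1215.

[7] O. P. Ferreira. A robust semi-local convergence analysis of Newton's method for cone inclusion problems in Banach spaces under affine invariant majorant condition. arXiv:1403.2462.

[8] O. P. Ferreira, G. N. Silva. Inexact Newton's method to nonlinear functions with values in a cone. arXiv:1510.01947.

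[9] M.-H. Geoffroy, A. Piétrus. Local convergence of some iterative methods for generalized equations. *J. Math. Anal. Appl.* **290** (2004), 497–505.

[10] R. A. Horn, C. R. Johnson. Matrix Analysis, 2nd ed. Cambridge, Cambridge University Press, 2013.

[11] M. Kohmoto, L. P. Kadanoff, C. Tang. Localization problem in one dimension: mapping and escape. *Phys. Rev. Lett.* **50** (1983), 1870–1872.

[12] G. M. Phillips. Aitken sequences and Fibonacci numbers. *Amer. Math. Monthly* **91** (1984), 354–357.

[13] A. Piétrus, C. Jean-Alexis. Newton-secant method for functions with values in a cone. *Serdica Math. J.* **39** (2013), 271–286.

[14] E. Polak. A globally converging secant method with applications to boundary value problems. *SIAM J. Numer. Anal.* **11** (1974), 529–537.

[15] B. T. Polyak. Minimization of unsmooth functionals. *USSR Comput. Math. and Math. Phys.* **9**, *3* (1969), 14–29.

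[16] F. A. Potra. Newton-like methods with monotone convergence for solving nonlinear operator equations. *Nonlinear Anal.* **11** (1987), 697–717.

[17] S. M. Robinson. Extension of Newton's method to nonlinear functions with values in a cone. *Numer. Math.* **19** (1972), 341–347.

[18] S. M. Robinson. A subgradient algorithm for solving $K$-convex inequalities. In: Optimization and Operations Research, Lecture Notes in Econom. and Math. Systems vol. **117**, Berlin, Springer, 1976, 237–245.

[19] J. W. Schmidt, H. Leonhardt. Eingrenzung von Lösungen mit Hilfe der Regula falsi. *Computing* **6** (1970), 318–329.

[20] A. Sütő. The spectrum of a quasiperiodic Schrödinger operator. *Comm. Math. Phys.* **111** (1987), 409–415.
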